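# Complex-Valued Autoencoders Trained on Mini-Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear autoencoder can be trained by solving for its decoder and its encoder in turn. Here we ask what this algorithm learns when every iteration uses a new batch of $m$ examples. We solve the problem for complex Gaussian data with arbitrary covariance, any number $p$ of hidden units, and any $m>p$. The learned subspace is a reversible Markov chain with an explicit stationary density. It reaches equilibrium in $O(m\log m)$ iterations, whatever the dimension, the covariance, and the initial weights. At equilibrium, the generalization error after a decoder update is given exactly by a rectangular Schur polynomial in the squared eigenvalues of the covariance, or equivalently by a conditioned last passage percolation model. It follows that batches of size $O(p/\epsilon)$ bring the error within a factor $1+\epsilon$ of the optimum, with no assumption on the spectral gap. We also determine the critical batch size at which each principal component starts to be learned.

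## 1. Introduction

Linear autoencoders are among the few learning circuits whose error landscape is completely known. Baldi and Hornik [2] in the real case, and Baldi and Lu [1] in the complex case, showed that the global minimum corresponds to Principal Component Analysis (PCA) and that the other critical points are saddle points. Baldi and Lu also studied the algorithm that optimizes the two layers alternately (see also [3]). One of their motivations for iterative algorithms is that the training set may change over time, but their analysis keeps it fixed. The purpose of this article is to determine what happens when the training set is redrawn at every iteration. There are several reasons for seeking an exact answer.

First, the algorithm no longer converges to a critical point. What it learns is a probability distribution, and one would like to know how this distribution depends on the batch size and how it relates to the landscape.

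Second, at the level of subspaces the algorithm coincides with the streaming power method of Mitliagkas, Caramanis, and Jain [4]. The analyses of this method by Hardt and Price [5] and by Balcan et al. [6] cover many data distributions, but they treat the sampling error as a perturbation. This error must be small compared with a spectral gap or, in the gap-independent bound of [6], with an eigenvalue. The resulting conditions are only sufficient, and they depend on the dimension. Gap-free guarantees are known for Oja's rule, a different algorithm with a tuned step size [7] (see [8] for recent progress). To our knowledge, the stationary distribution, the exact error, and the sharp batch size thresholds of the streaming power method have not been determined.

Third, the algorithm computes the action of a product of independent Wishart matrices. Explicit invariant measures for products of random matrices are rare [9]. For the Gaussian factors of [10], the distribution of the image of a subspace does not depend on the subspace. Wishart factors do not have this property.

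We first reduce the algorithm to a Markov chain on subspaces and compute its stationary distribution (Theorem 2). We then prove a rate of convergence that depends on neither the dimension nor the covariance (Theorem 3). Finally, we derive the generalization error (Theorems 4 and 5) and the critical batch sizes (Theorem 6). All the results assume Gaussian data, and none requires the sampling error to be small.

## 2. Mini-Batch Framework and Preliminaries

### 2.1. Mini-Batch Framework

We consider an $n/p/n$ autoencoder with $0<p<n$, an $n\times p$ decoder $A$, and a $p\times n$ encoder $B$. The examples $x\in\mathbb C^n$ are independent, centered, circular Gaussian vectors. Their covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. The generalization error, the error of an encoder used with its best decoder, and the global minimum are

$$E(A,B)=\mathbb E\,\|x-ABx\|^2,\qquad F(B)=\min_A E(A,B),\qquad E_{\min}=\sum_{j>p}\lambda_j .$$

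Fix a batch size $m>p$. Throughout the article we write

$$k=m-p .$$

At iteration $t$ we draw $m$ new examples and let $S_t=\sum_{s=1}^m x_sx_s^*$. Starting from any $A_0$ of rank $p$ and $B_0=(A_0^*A_0)^{-1}A_0^*$, the alternate minimization algorithm of [1] becomes

$$A_{t+1}=S_tB_t^*(B_tS_tB_t^*)^{-1},\qquad B_{t+1}=(A_{t+1}^*A_{t+1})^{-1}A_{t+1}^* .\tag{1}$$

The first update minimizes the error on the batch for fixed $B_t$. The second minimizes $\|x-A_{t+1}Bx\|$ for every $x$ at once, and hence on any batch. With probability one $B_tS_tB_t^*$ is invertible, and since $B_tA_{t+1}=I_p$ all the matrices keep rank $p$.

### 2.2. Useful Reminders

**Random Subspaces.** Let $\mathrm{Gr}$ be the set of $p$-dimensional subspaces of $\mathbb C^n$. Densities on $\mathrm{Gr}$ refer to its unitarily invariant probability measure. We use the same letter for a subspace $V$ and for an $n\times p$ matrix whose columns are an orthonormal basis of it, and $P_V=VV^*$ is the orthogonal projection. For a positive definite matrix $N$, let

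$$\Delta_N(V)=\det(V^*NV),\qquad c(U,V)=|\det(U^*V)|^2 .$$

We recall three standard facts [11]. For $p\times p$ positive definite matrices and $a\ge p$,

$$\int_{H>0}(\det H)^{a-p}e^{-\mathrm{Tr}\,HN}\,dH\ \propto\ (\det N)^{-a}.\tag{2}$$

If $G_1$ is a $p\times m$ standard complex Gaussian matrix, then $H=G_1G_1^*$ has density proportional to $(\det H)^{m-p}e^{-\mathrm{Tr}\,H}$. In the polar coordinates $VH^{1/2}$, Lebesgue measure on $n\times p$ matrices is proportional to $(\det H)^{n-p}\,dH\,dV$.

By the first and third facts, the span of $p$ independent examples has density proportional to $\Delta_{\Sigma^{-1}}(V)^{-n}$ (compare [12]). This span is the image under $\Sigma^{1/2}$ of a uniform subspace. Thus, if $Z$ has density $\varphi$, then $V=\Sigma^{1/2}Z$ has density

$$\text{const}\cdot\varphi(\Sigma^{-1/2}V)\,\Delta_{\Sigma^{-1}}(V)^{-n},\tag{3}$$

with a constant that does not depend on $\varphi$.

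**Schur Polynomials.** Let $s(w)=s_{(k^p)}(w_1,\dots,w_n)$ be the Schur polynomial of the rectangle with $p$ rows and $k$ columns. It is the character of the irreducible representation $\rho$ of $GL_n(\mathbb C)$ on the space $\mathcal H$ generated by the unit vector $\omega=(e_1\wedge\dots\wedge e_p)^{\otimes k}$.

Let $X=\mathrm{diag}(w)$ with all $w_j>0$. If $Z$ consists of the first $p$ columns of a unitary matrix $U$, then $\Delta_X(Z)^k=\omega^*\rho(U^*XU)\omega$. Averaging over $U$ and using Schur's lemma gives

$$\int_{\mathrm{Gr}}\Delta_X(Z)^k\,dZ=\frac{s(w)}{\dim\mathcal H}.\tag{4}$$

**Last Passage Times.** For a rectangular array $\xi$ of nonnegative integers, let $L(\xi)$ be the largest sum of entries along a path from the top left corner to the bottom right corner that moves only down or right. The Robinson–Schensted–Knuth correspondence gives [13, 14]

$$\sum_{\mu:\ \mu_1\le k}s_\mu(a)s_\mu(b)=\sum_{\xi:\ L(\xi)\le k}\ \prod_{i,j}(a_ib_j)^{\xi_{ij}},\tag{5}$$

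where $\mu$ runs over partitions.

## 3. Group Invariances

**Change of Coordinates in the Hidden Layer.** Equation 1 commutes with the transformations $(A,B)\mapsto(AC,C^{-1}B)$. We therefore follow the subspace $V_t$ spanned by the columns of $A_t$, or equivalently of $B_t^*$. It satisfies

$$A_tB_t=P_{V_t},\qquad V_{t+1}=S_tV_t ,$$

so $(V_t)$ is a Markov chain on $\mathrm{Gr}$.

**Change of Coordinates in the Input Space.** After a unitary transformation we may assume that $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. We can write $S_t=\Sigma^{1/2}M_t\Sigma^{1/2}$, where $M_t=G_tG_t^*$ and $G_t$ is an $n\times m$ standard complex Gaussian matrix. In terms of the subspaces

$$Y_t=\Sigma^{1/2}V_t,\qquad Z_t=\Sigma^{-1/2}V_t ,$$

one iteration reads

$$Z_{t+1}=M_tY_t,\qquad Y_{t+1}=\Sigma Z_{t+1}.\tag{6}$$

The first step is random and unitarily invariant, and the second is deterministic.

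## 4. Fixed-Layer Results

We begin with a single iteration, which is a Gaussian regression problem. The computations in this section are of a classical kind.

**Theorem 1 (Fixed B).** *Given $B_t$, the subspace $Z_{t+1}$ has density $C_0\,c(Y_t,\cdot)^k$, where $C_0$ depends only on $n,p,m$. Furthermore,*

$$F(B_t)=\mathrm{Tr}\,\Sigma(I-P_{Y_t}),\qquad \mathbb E\,[E(A_{t+1},B_t)\mid B_t]=\frac mk\,F(B_t).\tag{7}$$

**Proof.** We drop the index $t$ and choose orthonormal coordinates in which $Y$ is spanned by the first $p$ basis vectors. Split $G$ into its first $p$ rows $G_1$ and its remaining rows $G_2$. Let

$$H=G_1G_1^*,\qquad T=G_2G_1^*H^{-1},\qquad R=G_2(I-G_1^*H^{-1}G_1)G_2^* .$$

Then

$$M=\begin{pmatrix}H&HT^*\\ TH&THT^*+R\end{pmatrix}.\tag{8}$$

Given $G_1$, the matrices $T$ and $R$ depend on the components of the rows of $G_2$ in two orthogonal subspaces, of dimensions $p$ and $k$. Hence $R$ is independent of $(H,T)$ and is distributed as $\sum_{s=1}^k g_sg_s^*$, with independent standard Gaussian vectors $g_s\in\mathbb C^{n-p}$. Given $H$, the rows of $T$ are independent Gaussian vectors with covariance $H^{-1}$. The joint density of $(H,T)$ is therefore proportional to

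$$(\det H)^{k+n-p}\,e^{-\mathrm{Tr}\,H(I+T^*T)} .$$

By Equation 2, $T$ has density proportional to $\det(I+T^*T)^{-(k+n)}$.

The subspace $MY$ is the graph of $T$, and $c(Y,MY)=\det(I+T^*T)^{-1}$. The same computation applies when $m=p$, in which case $MY$ is the span of $G$ and is uniform. So the uniform measure has density proportional to $\det(I+T^*T)^{-n}$ in the coordinate $T$. Dividing the two densities proves the first assertion.

For any decoder $A$, let $Q=\Sigma^{-1/2}AB\Sigma^{1/2}$. As $A$ varies, $Q$ ranges over all matrices with $Q=QP_Y$, and

$$E(A,B)=\mathrm{Tr}\,\Sigma(I-Q)(I-Q)^*=\mathrm{Tr}\,\Sigma(I-P_Y)+\mathrm{Tr}\,\Sigma(Q-P_Y)(Q-P_Y)^* .$$

This gives the formula for $F$. For the decoder in Equation 1, $Q=MY(Y^*MY)^{-1}Y^*$, so the only nonzero block of $Q-P_Y$ is its lower left block $T$.

Each $1/(H^{-1})_{aa}$ is the squared distance from a row of $G_1$ to the span of the other rows, which is a Gamma variable of shape $k+1$. Thus $\mathbb E\,TT^*=(\mathbb E\,\mathrm{Tr}\,H^{-1})I=(p/k)I$. The last term above therefore has mean $(p/k)F(B)$. ∎

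## 5. The Stationary Distribution

**Theorem 2 (Reversibility).** *The chain $(V_t)$ is reversible with respect to the probability density*

$$\pi(V)\ \propto\ \frac{\det(V^*\Sigma V)^{k}}{\det(V^*\Sigma^{-1}V)^{k+n}} .\tag{9}$$

*Under $\pi$, the subspace $Z=\Sigma^{-1/2}V$ has density proportional to $\det(Z^*\Sigma^2Z)^k$.*

**Proof.** An orthonormal basis of $\Sigma^{\pm1/2}V$ is given by $\Sigma^{\pm1/2}V(V^*\Sigma^{\pm1}V)^{-1/2}$. Hence

$$c(\Sigma^{1/2}V,\Sigma^{-1/2}V')=\frac{c(V,V')}{\Delta_\Sigma(V)\,\Delta_{\Sigma^{-1}}(V')} .$$

By Theorem 1 and Equation 3, the transition density from $V$ to $V'$ is a constant multiple of

$$\frac{c(V,V')^k}{\Delta_\Sigma(V)^k\,\Delta_{\Sigma^{-1}}(V')^{k+n}} .$$

Its product with $\pi(V)$ is proportional to

$$\frac{c(V,V')^k}{\Delta_{\Sigma^{-1}}(V)^{k+n}\,\Delta_{\Sigma^{-1}}(V')^{k+n}},\tag{10}$$

which is symmetric in $V$ and $V'$. The last assertion follows from Equation 3 and the identity $\Delta_{\Sigma^2}(Z)=\Delta_\Sigma(V)/\Delta_{\Sigma^{-1}}(V)$. ∎

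**Remark 1.** For real Gaussian data, the real versions of the facts in Section 2.2 give the same theorem, with the exponents $k$ and $k+n$ divided by two. The proofs that follow use the complex field in an essential way.

## 6. Convergence of the Learning Algorithm

The usual convergence proofs for the power method follow the angle to the principal subspace. With small batches this angle need not become small. We use instead a quantity that is left unchanged by the deterministic step in Equation 6 and is reduced by the random step.

A *line* in $\mathrm{Gr}$ is a set $\ell=\{Y:U\subset Y\subset U'\}$, where $U\subset U'$ have dimensions $p-1$ and $p+1$. Its points have the form $U\oplus\mathbb Cy$, with $y$ a unit vector in the plane $U'\cap U^\perp$. The matrices $yy^*$ form a round two-dimensional sphere, and we identify $\ell$ with the unit sphere $S^2$ in this way. For a real $C^1$ function $f$ on $\mathrm{Gr}$, let

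$$\mathcal D_\ell(f)=\frac1{4\pi}\int_\ell|\nabla f|^2,\qquad \mathcal D(f)=\sup_\ell\mathcal D_\ell(f),$$

where the gradient is taken along $\ell$. A linear map $N$ that is injective on $U'$ sends $\ell$ biholomorphically onto a line. The Dirichlet integral is conformally invariant in two real dimensions, so

$$\mathcal D_\ell(f\circ N)=\mathcal D_{N\ell}(f).\tag{11}$$

By Theorem 1, the transition operator of the chain $(Y_t)$ is

$$Kf(Y)=\mathbb E\,f(\Sigma MY)=C_0\int_{\mathrm{Gr}} f(\Sigma Z)\,c(Y,Z)^k\,dZ.\tag{12}$$

In particular, $Kf$ is smooth for every bounded measurable $f$.

**Lemma 1.** *For every real $C^1$ function $f$, we have $\mathcal D(Kf)\le\frac{k}{k+1}\mathcal D(f)$.*

**Proof.** Let $h=f\circ\Sigma$ and fix a line $\ell$. Since $m\ge p+1$, the matrix $M$ is injective on $U'$ with probability one. Equation 11 then gives $\mathcal D_\ell(h\circ M)\le\mathcal D(f)$. By Fubini's theorem, $\mathbb E|\nabla(h\circ M)|^2$ is finite almost everywhere on $\ell$. Integrating against smooth vector fields shows that $\nabla Kf=\mathbb E\,\nabla(h\circ M)$ almost everywhere.

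For a real function, the squared gradient is proportional to the squared modulus of the derivative $\partial_z$ in a holomorphic coordinate $z$. It is therefore enough to prove that

$$|\mathbb E\,\partial_z(h\circ M)|^2\le\frac k{k+1}\,\mathbb E\,|\partial_z(h\circ M)|^2\tag{13}$$

at each $Y\in\ell$ where the right-hand side is finite, and then to integrate over $\ell$.

We use the coordinates of Equation 8 at $Y$. Near $Y$, the line consists of the graphs of $zuv^*$, for fixed unit vectors $u\in\mathbb C^{n-p}$ and $v\in\mathbb C^p$. For small $\phi$, Equation 8 shows that $M$ maps the graph of $\phi$ to the graph of

$$T+R\,\phi\,(I+T^*\phi)^{-1}H^{-1}.$$

For $\phi=zuv^*$ this is a holomorphic function of $z$, with value $T$ and derivative $Ruv^*H^{-1}$ at $z=0$. Hence $\partial_z(h\circ M)=\eta^*Ru$ at $Y$, where the vector $\eta$ depends only on $(H,T)$.

The matrix $R=\sum_{s=1}^kg_sg_s^*$ is independent of $(H,T)$. Each term $\eta^*g_sg_s^*u$ has conditional mean $\eta^*u$ and conditional variance $\|\eta\|^2$. Thus

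$$\mathbb E[\eta^*Ru\mid H,T]=k\,\eta^*u,$$

$$\mathbb E\big[|\eta^*Ru|^2\mid H,T\big]=k^2|\eta^*u|^2+k\|\eta\|^2\ge k(k+1)|\eta^*u|^2 .$$

So Equation 13 holds conditionally on $(H,T)$, and Jensen's inequality removes the conditioning. ∎

**Theorem 3 (Uniform Convergence).** *For every $n$, every $\Sigma$, every initial subspace, and every $t\ge1$, the total variation distance between the distribution of $V_t$ and $\pi$ is at most*

$$p\,(k+1)^{3/2}\Big(\frac k{k+1}\Big)^{t/2}\ \le\ m^{5/2}e^{-t/(2m)} .$$

**Proof.** We may work with $Y_t$ instead of $V_t$. Let $f$ be measurable with $0\le f\le1$. On a line, $c(Y,Z)$ is the squared modulus of a linear function of $y$, hence an affine function on $S^2$. By Equation 12, the restriction $h$ of $K^tf$ to a line is a polynomial of degree at most $k$ on $S^2$.

Expand $h=h_0+\dots+h_k$ in spherical harmonics. For the normalized area measure,

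$$\mathcal D_\ell(h)=\sum_{l=1}^k l(l+1)\|h_l\|_2^2,\qquad \|h_l\|_\infty\le\sqrt{2l+1}\,\|h_l\|_2 .$$

A function with values in $[0,1]$ has variance at most $1/4$, so $\mathcal D(Kf)\le k(k+1)/4$. Lemma 1 then gives

$$\mathcal D(K^tf)\le\frac{(k+1)^2}4\Big(\frac k{k+1}\Big)^t .$$

Since $\sum_{l=1}^k\frac{2l+1}{l(l+1)}\le k+1$, the Cauchy–Schwarz inequality yields

$$\max h-\min h\le2\sum_{l=1}^k\|h_l\|_\infty\le2\sqrt{(k+1)\mathcal D_\ell(h)}\le(k+1)^{3/2}\Big(\frac k{k+1}\Big)^{t/2}.$$

Any two points of $\mathrm{Gr}$ are joined by a chain of at most $p$ lines, obtained by exchanging one basis vector at a time. So the oscillation of $K^tf$ on $\mathrm{Gr}$ is at most $p$ times this bound. Finally, the stationary mean of $f$ equals that of $K^tf$, and hence lies between the minimum and the maximum of $K^tf$. ∎

**Remark 2.** As a rate valid for all $n,p,\Sigma$, the order $1/k$ cannot be improved. For $n=2$, $p=1$, and $\Sigma=I$, Theorem 1 shows that the linear functions on $S^2$ are eigenfunctions of $K$ with eigenvalue $k/(k+2)$. The idea of averaging the derivative of a random map over the noise that does not affect the trajectory comes from the theory of stochastic flows [15].

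**Remark 3.** On a fixed training set the weights stay bounded [1, Appendix B]. With mini-batches they do not. From $B_tA_{t+1}=I_p$ we get $B_{t+1}=B_tP_{V_{t+1}}$, and so

$$\det(B_{t+1}B_{t+1}^*)=c(V_t,V_{t+1})\det(B_tB_t^*).$$

The function $\log c$ is integrable and almost everywhere negative under the density in Equation 10. By Theorem 3 and the ergodic theorem, $\det(B_tB_t^*)$ decays exponentially with probability one. Since $A_t^*A_t=(B_tB_t^*)^{-1}$, the norm of $A_t$ grows exponentially. This drift can be removed by changing coordinates in the hidden layer, which does not affect $V_t$.

## 7. Generalization Properties

Write $x=\Sigma^{1/2}g$. The hidden activities $Bx$ carry the same information as $P_Yg$. Thus $(P_Y)_{jj}$ is the fraction of the variance of the $j$-th principal component that can be recovered from the hidden layer. We let

$$q_j=\mathbb E_\pi\,(P_Y)_{jj},$$

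so that $0\le q_j\le1$ and $\sum_jq_j=p$.

**Theorem 4 (Exact Generalization Error).** *With $w_j=\lambda_j^2$,*

$$q_j=\frac1k\,w_j\frac{\partial}{\partial w_j}\log s_{(k^p)}(w_1,\dots,w_n).\tag{14}$$

*For every initial condition,*

$$\lim_{t\to\infty}\mathbb E\,F(B_t)=F_\infty:=\sum_{j=1}^n\lambda_j(1-q_j),\qquad \lim_{t\to\infty}\mathbb E\,[E(A_{t+1},B_t)]=\frac mk\,F_\infty .$$

**Proof.** Let $X=\mathrm{diag}(w)=\Sigma^2$. Since $Y=\Sigma Z$, we have $P_Y=\Sigma Z(Z^*XZ)^{-1}Z^*\Sigma$, and therefore

$$w_j\frac\partial{\partial w_j}\Delta_X(Z)^k=k\,(P_Y)_{jj}\,\Delta_X(Z)^k .$$

Integrating over $Z$ and using Theorem 2 and Equation 4 gives Equation 14. The two limits follow from Equation 7 and Theorem 3, since $F$ is bounded. ∎

**Remark 4.** The full rank critical points of $E$ are associated with index sets $\mathcal I$ of size $p$ and have error $\sum_{j\notin\mathcal I}\lambda_j$ [1, Theorem 4]. Each column of a $p\times k$ semistandard tableau is such an index set. Choose a tableau with probability proportional to the product of $\lambda_j^2$ over its entries $j$. By Theorem 4, $F_\infty$ is the expected error of the critical point associated with a uniformly chosen column of this tableau.

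To obtain bounds, we rewrite Equation 14 in terms of independent variables, using the connection between Schur polynomials and last passage percolation [14].

**Theorem 5 (Gap-Free Bound).** *Assume first that $\lambda_p>\lambda_{p+1}$. Let $\xi_{ij}$, for $i\le p<j$, be independent geometric variables with $\mathbb P(\xi_{ij}=r)\propto(\lambda_j/\lambda_i)^{2r}$ for $r\ge0$. Let $\bar\xi_{ij}=\mathbb E[\xi_{ij}\mid L(\xi)\le k]$. Then*

$$1-q_i=\frac1k\sum_{j>p}\bar\xi_{ij}\quad(i\le p),\qquad q_j=\frac1k\sum_{i\le p}\bar\xi_{ij}\quad(j>p).\tag{15}$$

*For every $\Sigma$, with or without a gap,*

$$0\le F_\infty-E_{\min}\le\frac1k\sum_{i\le p<j}\frac{\lambda_j^2}{\lambda_i+\lambda_j}\le\frac p{2k}\,E_{\min}.\tag{16}$$

**Proof.** The branching rule [13] gives

$$s(w)=\sum_{\mu\subset(k^p)}s_{(k^p)/\mu}(w_1,\dots,w_p)\,s_\mu(w_{p+1},\dots,w_n).$$

After a rotation by 180 degrees, the skew shape $(k^p)/\mu$ becomes the partition $(k-\mu_p,\dots,k-\mu_1)$. Its Schur polynomial in $p$ variables is $(w_1\cdots w_p)^k s_\mu(w_1^{-1},\dots,w_p^{-1})$. By Equation 5,

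$$s(w)=(w_1\cdots w_p)^k\sum_{\xi:\ L(\xi)\le k}\ \prod_{i\le p<j}\Big(\frac{w_j}{w_i}\Big)^{\xi_{ij}} .$$

Substituting this into Equation 14 proves Equation 15.

Once all the other entries are fixed, the condition $L(\xi)\le k$ is an upper bound on $\xi_{ij}$. Conditioning on it can only lower the mean, so

$$\bar\xi_{ij}\le\mathbb E\,\xi_{ij}=\frac{\lambda_j^2}{\lambda_i^2-\lambda_j^2}.\tag{17}$$

On the other hand, Equation 15 gives

$$F_\infty-E_{\min}=\sum_{i\le p}\lambda_i(1-q_i)-\sum_{j>p}\lambda_jq_j=\frac1k\sum_{i\le p<j}(\lambda_i-\lambda_j)\,\bar\xi_{ij}.$$

When Equation 17 is inserted, the factors $\lambda_i-\lambda_j$ cancel. Since $\lambda_i+\lambda_j\ge2\lambda_j$, we obtain Equation 16. All its terms are continuous in the eigenvalues, so it also holds when $\lambda_p=\lambda_{p+1}$. ∎

**Remark 5.** If $\lambda_p>\lambda_{p+1}$, then $\bar\xi_{ij}\to\mathbb E\,\xi_{ij}$ as $k\to\infty$, so the middle inequality in Equation 16 is asymptotically an equality. Taking all the eigenvalues close to one another shows that the constant $p/2$ is optimal.

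We can now bound the error of the autoencoder actually produced after $t$ iterations.

**Corollary.** *Let $m\ge2p$. For every $n$, $\Sigma$, initial condition, $\epsilon>0$, and $t\ge1$,*

$$\mathbb P\big(E(A_t,B_t)>(1+\epsilon)E_{\min}\big)\le\frac{2p}{\epsilon\,(m-p)}+m^{5/2}e^{-t/(2m)} .$$

**Proof.** The encoder update cannot increase $E$, so $E(A_{t+1},B_{t+1})\le E(A_{t+1},B_t)$. For the stationary chain, Equations 7 and 16 and the inequality $k\ge p$ give

$$\mathbb E_\pi[E(A_t,B_t)]\le\Big(1+\frac pk\Big)\Big(1+\frac p{2k}\Big)E_{\min}\le\Big(1+\frac{2p}k\Big)E_{\min}.$$

Markov's inequality, applied to $E(A_t,B_t)-E_{\min}\ge0$, gives the first term. Since $E(A_t,B_t)=\mathrm{Tr}\,\Sigma(I-P_{V_t})$ is a function of $V_t$, Theorem 3 transfers the bound to any initial condition. ∎

Thus, at any fixed confidence level and for $\epsilon\le1$, batches of size $m=O(p/\epsilon)$ and $O(m\log m)$ iterations suffice. This holds even when $m$ is much smaller than $n$, and even when the algorithm starts at a saddle point.

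## 8. Critical Batch Sizes

A small relative error does not imply that the principal components have been found, since in high dimension they may carry a small share of the total variance. The next theorem determines when each of them is learned. We write $a_+=\max(a,0)$.

**Theorem 6 (Critical Batch Size).** *Let $i\le p$ satisfy $\lambda_i>\lambda_{p+1}$, and let*

$$k_i=\sum_{j>p}\frac{\lambda_j^2}{\lambda_i^2-\lambda_j^2},\qquad \delta_i=1-\frac{\lambda_{p+1}^2}{\lambda_i^2}.$$

*Then for every batch size $m=p+k$,*

$$\Big(1-\frac{k_i}k\Big)_+\le q_i\le\Big(1-\frac{k_i}k\Big)_++\sqrt{\frac p{\delta_i\,k}} .$$

**Proof.** The lower bound follows from Equations 15 and 17, and by continuity when $\lambda_p=\lambda_{p+1}$.

For the upper bound, let $J_{ab}$ be the operator by which the matrix unit $e_ae_b^*$ of the Lie algebra acts on $\mathcal H$. Then $J_{ab}^*=J_{ba}$. With $X=\mathrm{diag}(w)=\Sigma^2$, define for any operator $O$ on $\mathcal H$

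$$\langle O\rangle=\frac{\mathrm{Tr}\,\rho(X)O}{\mathrm{Tr}\,\rho(X)} .$$

This average is nonnegative on positive semidefinite operators, and Equation 14 says that $\langle J_{aa}\rangle=kq_a$.

From $\rho(X)J_{ij}=(w_i/w_j)J_{ij}\rho(X)$ and the cyclic invariance of the trace, we get $\langle J_{ij}J_{ji}\rangle=(w_i/w_j)\langle J_{ji}J_{ij}\rangle$. Together with $[J_{ij},J_{ji}]=J_{ii}-J_{jj}$, this gives, for $j>p$,

$$\langle J_{ji}J_{ij}\rangle=k\,(q_i-q_j)\,\frac{w_j}{w_i-w_j}.$$

By Lemma 2 in the Appendix,

$$\sum_{j\ne i}J_{ji}J_{ij}=(k-J_{ii})(J_{ii}+p).$$

Every term on the left is positive semidefinite. We take averages, discard the terms with $j\le p$, use $\langle J_{ii}^2\rangle\ge\langle J_{ii}\rangle^2$, and divide by $k$. This yields

$$k_iq_i-\sum_{j>p}q_j\frac{w_j}{w_i-w_j}\le(1-q_i)(kq_i+p)\le kq_i(1-q_i)+p .$$

For $j>p$ we have $w_j/(w_i-w_j)\le1/\delta_i-1$, and $\sum_jq_j=p$. Therefore

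$$q_i\Big(q_i-1+\frac{k_i}k\Big)\le\frac p{\delta_ik}.$$

Both factors on the left are at least $q_i-(1-k_i/k)_+$, which is nonnegative by the lower bound. Taking square roots completes the proof. ∎

**Remark 6.** For batches with $k$ much larger than $p/\delta_i$, the $i$-th component is essentially absent from the hidden layer when $m\le p+k_i$. Above this size, a fraction close to $1-k_i/k$ of its variance is retained. For $p=1$ this is Bose–Einstein condensation: $s(w)$ is the partition function of $k$ free bosons with Boltzmann weights $\lambda_j^2$, and $q_1$ is the fraction in the ground state.

**Remark 7.** Suppose that $\lambda_{p+1}=\dots=\lambda_n=1$ and that $\lambda_i>1$ is fixed. If $n,m\to\infty$ with $n/m\to\gamma>0$ and $p/m\to0$, then

$$q_i\to\Big(1-\frac\gamma{\lambda_i^2-1}\Big)_+ .$$

The component is therefore learned exactly when $\lambda_i>\sqrt{1+\gamma}$. This is below the threshold $1+\sqrt\gamma$ of Baik, Ben Arous, and Péché [16], at which a spike separates from the spectrum of a single batch. The algorithm can thus find components that PCA on one batch would miss.

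## 9. Conclusion

For complex Gaussian data, alternate minimization with mini-batches can be solved exactly. The squared eigenvalues of the covariance determine what is learned, through a single Schur polynomial, while the batch size alone bounds the time needed to reach equilibrium. Several questions remain:

1. Theorem 2 holds over both fields. Do Theorems 3, 5, and 6 have real counterparts? Real lines are circles, on which Equation 11 fails.
2. Do the critical batch sizes persist for non-Gaussian data, where we do not expect reversibility?
3. The Corollary uses $O(m^2\log m)$ examples in total, and we do not claim that this number is optimal. Can it be reduced by letting the batch size grow during training?

## Appendix: A Quadratic Identity

The following is a special case of the characteristic identities for $\mathfrak{gl}_n$ [17]. We give a direct proof.

**Lemma 2.** *On $\mathcal H$, we have $\sum_{b\ne a}J_{ba}J_{ab}=(k-J_{aa})(J_{aa}+p)$ for every $a$.*

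**Proof.** Write $\delta_{ac}$ for the Kronecker symbol, and define

$$O_{ac}=\sum_{b=1}^nJ_{bc}J_{ab}-(k-p)J_{ac}-kp\,\delta_{ac}.$$

The lemma states that $O_{aa}=0$. The commutation relations $[J_{de},J_{ac}]=\delta_{ea}J_{dc}-\delta_{dc}J_{ae}$ imply that

$$[J_{de},O_{ac}]=\delta_{ea}O_{dc}-\delta_{dc}O_{ae}.$$

Hence the common kernel of the operators $O_{ac}$ is an invariant subspace of $\mathcal H$, and it suffices to show that it contains $\omega$. We have $J_{ab}\omega=k\delta_{ab}\omega$ if $a\le p$, and $J_{ab}\omega=0$ if $b>p$.

If $a\le p$, then $\sum_bJ_{bc}J_{ab}\omega=kJ_{ac}\omega=k^2\delta_{ac}\omega$, and so $O_{ac}\omega=0$. If $a>p$, then

$$\sum_bJ_{bc}J_{ab}\,\omega=\sum_{b\le p}\big(J_{ab}J_{bc}+\delta_{ac}J_{bb}-J_{ac}\big)\omega=\big(kJ_{ac}+kp\,\delta_{ac}-pJ_{ac}\big)\omega ,$$

and again $O_{ac}\omega=0$. ∎
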